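\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}

\title{An Entropy Law and a Shape Theorem\\ for Random Subset Sums under Fourier Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ i.i.d.\ random vectors in $\R^d$, the Random Subset Sum Problem asks which targets $z$ lie within $\ell_\infty$-distance $\eps$ of the sum of a subset of them. We answer this question, to first order in the exponent, for all targets at once. We assume that $d=o(n)$, that the vectors have bounded second moment in every direction, and that their characteristic function tends to zero at some rate independent of $d$. No density is required.

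Let $H(z)$ be the largest entropy of a fractional solution for $z$, and let $\Lambda=d\ln(\sqrt d/\eps)\ge0$. With high probability, every $z$ with $H(z)-\Lambda=\Omega(n)$ is approximated by $\exp(H(z)-\Lambda+o(n))$ subsets. Where $\Lambda-\max\{H(z),0\}=\Omega(n)$, only an exponentially small fraction of the targets is approximated. This yields a shape theorem for nondeterministic random walks with such steps.

The main tool is a dimension-free isoperimetric inequality for the union of a set with one random translate of itself. It also shows that $O(d\log(d/\eps))$ centred vectors approximate all of $[-1,1]^d$, for $\eps\le1/2$, when the decay assumption is weakened to a uniform Cram\'er condition.
\end{abstract}

\section{Introduction}

An instance of the \emph{Random Subset Sum Problem (RSSP)} consists of independent random vectors $X_1,\dots,X_n\in\R^d$ with a common law $\mu$, a target $z\in\R^d$, and an error $\eps>0$. Its number of solutions is
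\[
N(z,\eps)=\#\Bigl\{S\subseteq[n]:\ \bigl\|z-\sum_{i\in S}X_i\bigr\|_\infty\le\eps\Bigr\}.
\]
Applications often need one sample to serve many targets. Lueker \cite{Lue} proved that, on the line, $O(\log\frac1\eps)$ uniform variables serve a whole interval. Motivated by the theory of neural networks, Becchetti et al.\ extended this to higher dimensions.

\begin{theorem}[Becchetti et al.\ \cite{Bec}]\label{thm:old}
For standard normal vectors and a suitable absolute constant $C$, a sample of size $n\ge Cd^3\log\frac1\eps\cdot\log\frac d\eps$ has, with high probability, $N(z,2\eps)\ge1$ throughout $[-1,1]^d$.
\end{theorem}

The unit cube is a very small part of the region that the subset sums occupy, which has diameter of order $n$. The full question is which targets in that region are reached, to what precision, by how many subsets, and how the answer depends on $\mu$. We show that a single convex program decides all of this, up to factors $e^{o(n)}$.

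Let $h(t)=-t\ln t-(1-t)\ln(1-t)$ and $\Ent(p)=\sum_i h(p_i)$. Define
\[
H(z)=\max\Bigl\{\Ent(p):\ p\in[0,1]^n,\ \sum_ip_iX_i=z\Bigr\},
\qquad
\Lambda(\eps)=d\ln\frac{\sqrt d}{\eps},
\]
with $H(z)=-\infty$ if there is no such $p$. Write $\hat\mu(\xi)=\E e^{i\ip{\xi}{X_1}}$ and $a_+=\max\{a,0\}$, and let $|\cdot|$ be the Euclidean norm. Fix any non-increasing $\varrho\colon[0,\infty)\to[0,1]$ that tends to zero, however slowly. Our assumptions are
\begin{align}
\E\ip{u}{X_1}^2&\le1 &&\text{for every unit vector }u,\tag{M}\label{M}\\
|\hat\mu(\xi)|&\le\varrho(|\xi|) &&\text{for every }\xi\in\R^d.\tag{F}\label{F}
\end{align}

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\varrho$ and $\eta\in(0,1)$, and let $\mu$ satisfy \eqref{M} and \eqref{F}. With probability tending to $1$ as $n/d\to\infty$, uniformly in $d$ and $\mu$, the following hold simultaneously for all $z\in\R^d$ and all $\eps\in(0,\sqrt d]$.
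\begin{enumerate}
\item[(a)] If $H(z)\ge\Lambda(\eps)+\eta n$, then $N(z,\eps)\ge\exp\bigl(H(z)-\Lambda(\eps)-\eta n\bigr)\ge1$.
\item[(b)] $N(z,\eps)\le\exp\bigl((H(z)-\Lambda(\eps))_++\eta n\bigr)$.
\item[(c)] If $H(z)_+\le\Lambda(\eps)-\eta n$, then the points $y$ with $N(y,\eps)\ge1$ fill at most a fraction $e^{-\eta n/2}$ of the cube $z+[-\sqrt d,\sqrt d]^d$.
\end{enumerate}
\end{theorem}

Both assumptions concern only one-dimensional marginals. They hold, with $\varrho$ independent of $d$, for all isotropic log-concave laws, and for i.i.d.\ coordinates with any fixed centred density of variance at most $1$. They also hold for some very singular laws, such as that of the outer product of two independent standard normal vectors (Appendix~\ref{app:examples}).

Theorem~\ref{thm:main} determines the growth of the \emph{nondeterministic random walk} discussed in \cite{Bec}, whose set of positions at time $n$ is the set of subset sums. At resolution $\sqrt d\,e^{-\theta n/d}$, the walk fills $n$ times an explicit convex set $\mathcal K_\theta$ and leaves the outside almost empty (Theorem~\ref{thm:shape}). For centred $\mu$, the special case of targets near the origin shows that $(1+o(1))\,d\log_2(\sqrt d/\eps)$ vectors suffice for $[-1,1]^d$ as $\sqrt d/\eps\to\infty$ (Corollary~\ref{cor:centre}).

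If one gives up the constant factor, \eqref{F} can be weakened to Cram\'er's condition:
\begin{equation}
|\hat\mu(\xi)|\le1-\kappa\qquad\text{whenever }|\xi|\ge1.\tag{C}\label{C}
\end{equation}

\begin{theorem}\label{thm:cramer}
For every $\kappa\in(0,1)$ there is a constant $C$ with the following property. Let $\mu$ be centred and satisfy \eqref{M} and \eqref{C}, let $\eps\in(0,\frac12]$, and let $n\ge Cd\log_2\frac d\eps$. With probability at least $1-Cd/n$, we have $N(z,\eps)\ge1$ for all $|z|\le n/C$, and in particular for all $z\in[-1,1]^d$. If $\mu$ is symmetric, the probability is at least $1-e^{-n/C}$.
\end{theorem}

\paragraph{Organisation of the paper.}
Section~\ref{sec:related} compares these results with earlier ones, and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:prelim} collects notation and basic estimates. The Main Theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:app} contains the shape theorem, the proof of Theorem~\ref{thm:cramer}, and a consequence for Neural Net Evolution. Section~\ref{sec:tight} discusses tightness and limitations. Standard tools and routine proofs are in the Appendix.

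\section{Related work}\label{sec:related}

Lueker's proof \cite{Lue}, simplified in \cite{Rev}, exposes the variables one by one and follows the measure of the set of targets already approximated. In higher dimensions this scheme gave way to the second moment method, used for a single target in \cite{DF,BDHT} and for the cube in \cite{Bec}. A version for Gaussian vectors with a random Gaussian scale, again with polynomial dependence on $d$, appears in \cite{Str}.

A second line of work uses Fourier inversion \cite{HR,FS,BDM}. The closest covering result to ours is due to Borst, Dadush and Mikulincer \cite[Theorem 4]{BDM}. For log-concave vectors with identity covariance, $n\ge\mathrm{poly}(d)$, and a subset density $p\le1/\mathrm{poly}(d)$, they approximate all targets in a ball of radius $O(\sqrt{pn}/(d\log d))$ with error $e^{-\Omega(pn/d)}$. Their general theorem needs only approximate symmetry and anti-concentration, and it includes integer laws, which we do not treat. For isotropic log-concave laws, Theorem~\ref{thm:main} needs only $n/d\to\infty$, reaches targets at distance of order $n$, and identifies the constant in the exponent.

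Finer results are known for the single target $\frac12\sum_iX_i$, which corresponds to number partitioning and discrepancy \cite{KKLO,BCP}. For Gaussian vectors and $d=o(n)$, Turner, Meka and Rigollet \cite{TMR} show that the optimal error there is $\Theta(\sqrt n\,2^{-n/d})$.

The use of $H(z)$ to count solutions is not new. It underlies the statistical mechanics treatment of one-dimensional subset sum in \cite{STN}. Barvinok and Hartigan \cite{BH} turned it into a counting formula for $0$--$1$ points in polytopes, under conditions that give a local central limit theorem. Our contribution is that the exponential part of this formula is valid for random data down to the scale where solutions disappear, for all targets at once, and without a local limit theorem.

Nondeterministic walks were introduced in \cite{PLW}, and \cite{Bec} observed that the Gaussian one is space filling. In fixed dimension, the law of large numbers for random sets \cite{AV} describes the subset sums up to an error $o(n)$, while our shape theorem concerns exponentially small errors. Subset sums of dense deterministic sets of integer vectors are studied in \cite{CHMZ}.

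\section{Overview of our analysis}\label{sec:overview}

\subsection{Insights on the difficulty of the problem}

Let $A$ be the set of targets approximated by the vectors exposed so far. A new vector $D$ replaces it by $A\cup(A+D)$. Becchetti et al.\ \cite[Section 3.1]{Bec} point out that the direct estimate of the gain is exponentially small in $d$. They leave open how to obtain a polynomial one without information about the earlier vectors.

We measure $A$ with a Gaussian of variance $s\gg d$ instead of the uniform measure on the cube. For a Gaussian step, noise stability then suggests a gain of order $1/\sqrt s$. For other steps one would like to compare with the Gaussian step by Plancherel's identity. That identity concerns Lebesgue measure, however, and inserting the Gaussian weight creates an error of order $d/s$. This exceeds the gain unless $s\gg d^2$.

There is a second difficulty. A sharp exponent allows us to spend only a small fraction of the sample on amplification, although there are $e^{\Theta(n)}$ targets to handle.

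\subsection{Our approach}

We apply Plancherel's identity to a \emph{difference} $g$ of two translates of $\mathbf 1_A$. The error caused by the weight is then a small multiple of $\|g\|^2$, which is the size of the boundary of $A$. The comparison loses only a constant because second differences of an indicator function are, on average, comparable to its first differences. We derive this fact from the subadditivity of rotation sensitivity, which Kindler and O'Donnell \cite{KO} used to bound Fourier tails. The outcome is Theorem~\ref{thm:step}, which makes Lueker's scheme work in every dimension.

The sample is then split into three parts. The first contains almost all the vectors. Its subset sums do not cluster, so they cover Gaussian measure $e^{-o(n)}$ around each point of sufficient entropy. The proof adapts the list-decoding argument of Zyablov and Pinsker \cite{ZP} and uses the Sauer--Shelah lemma, as in \cite{GHK}. The second part expands the covered set until the holes have exponentially small volume. The third supplies a bounded number of independent shifts, one of which moves any given target out of the holes.

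\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $\bX$ be the matrix with columns $X_1,\dots,X_n$, so that the subset sums are the vectors $\bX x$ with $x\in\{0,1\}^n$. The cube of radius $r$ about $z$ is $Q(z,r)=z+[-r,r]^d$. A Euclidean ball of radius $r$ has volume at most $(5r/\sqrt d)^d$. We write $\gamma_s$ for the law $\mathcal N(0,sI_d)$, $\varphi_s$ for its density, and $\Phi$ for the standard normal distribution function. For $\theta\ge0$ we set
\[
\eps_\theta=\sqrt d\,e^{-\theta n/d},\qquad\text{so that}\qquad\Lambda(\eps_\theta)=\theta n.
\]

The notation $o(\cdot)$ and the words ``with high probability'' (w.h.p.) refer to the limit $n/d\to\infty$. They are uniform in $d$ and $\mu$ once $\varrho$ and the parameters called fixed are given. Note that $(n/d)^d=e^{o(n)}$. Hence, for fixed $\delta>0$, $s=\lfloor\delta n\rfloor$ and $|x|=o(n)$,
\begin{equation}\label{eq:scales}
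\vol Q(0,\eps_\theta)=d^{d/2}e^{-\theta n+o(n)},\qquad\varphi_s(x)=d^{-d/2}e^{o(n)}.
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:cos}
1-\cos kt\le k^2(1-\cos t)\qquad(k\in\mathbb N,\ t\in\R).
\end{equation}

The next two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:fourier}
Assume \eqref{F}.
\begin{enumerate}
\item[(i)] Condition \eqref{C} holds with some $\kappa>0$ depending only on $\varrho$.
\item[(ii)] $\sup_{|u|=1}\Pr[|\ip{u}{X_1}|\le r]\to0$ as $r\to0$, at a rate depending only on $\varrho$.
\item[(iii)] For fixed $\alpha>0$ and $\theta\ge0$, and any $k\ge\alpha n$,
\[
\sup_y\Pr[X_1+\dots+X_k\in Q(y,2\eps_\theta)]\le e^{-\theta n+o(n)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sample}
Assume \eqref{M}. Each of the following holds w.h.p.
\begin{enumerate}
\item[(i)] $\sum_i|X_i|^2=o(n^2)$.
\item[(ii)] For a given $P\subseteq[n]$ and a given $1$-Lipschitz function $\chi$ with $\chi(0)=0$,
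\[
\sup_{|u|=1}\Bigl|\sum_{i\in P}\chi(\ip{u}{X_i})-|P|\,\E\chi(\ip{u}{X_1})\Bigr|=o(n).
\]
In particular, $|\sum_{i\in P}q_iX_i|\le|P|+o(n)$ for all $q\in[-1,1]^P$.
\item[(iii)] Every slab $B=\{x:|\ip{u}{x}|\le r\}$ contains $n\mu(B)+o(n)$ of the $X_i$.
\end{enumerate}
\end{lemma}

These estimates imply that $H_+$ changes little over short distances.

\begin{lemma}\label{lem:cont}
Assume \eqref{M} and \eqref{F}. For every fixed $\eta>0$ there is $\lambda=\lambda(\eta,\varrho)>0$ such that the following holds w.h.p. Whenever $p\in[0,1]^n$, $\Ent(p)\ge\eta n$ and $|y-\bX p|\le\lambda n$, there is $p'\in[0,1]^n$ with
\[
\bX p'=y,\qquad\Ent(p')\ge\Ent(p)-\eta n,\qquad p'_i=0\ \text{ wherever }p_i=0.
\]
Consequently, $|H(y)_+-H(z)_+|\le\eta n$ whenever $|y-z|\le\lambda n$.
\end{lemma}

\begin{proof}
Choose $a\in(0,\frac12)$ with $h(a)\le\eta/2$. The set $I=\{i:a\le p_i\le1-a\}$ has at least $\eta n/2$ elements. By Lemmas~\ref{lem:fourier}(ii) and~\ref{lem:sample}(iii), there is a fixed $r>0$ such that, w.h.p., for every unit $u$ at most $\eta n/4$ indices have $|\ip{u}{X_i}|\le r$. Thus $\sum_{i\in I}|\ip{u}{X_i}|\ge r\eta n/4$ for every unit $u$.

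By comparison of support functions, $\{\sum_{i\in I}q_iX_i:|q_i|\le a\}$ contains the ball of radius $\lambda n$ about the origin, where $\lambda=ar\eta/4$. Take such a $q$ representing $y-\bX p$ and set $p'=p+q$. Each term of the entropy changes by at most $h(a)$.

This gives $H(y)_+\ge H(z)_+-\eta n$ when $H(z)\ge\eta n$. The same inequality is trivial otherwise, and the roles of $y$ and $z$ can be exchanged.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\subsection{The gain from one vector}

Call a random vector $D\in\R^d$ a \emph{$\kappa$-step} if it is symmetric, $\E\ip{u}{D}^2\le2$ for all unit $u$, and $\E\cos\ip{\xi}{D}\le1-\kappa$ for all $|\xi|\ge1$. Under \eqref{M} and \eqref{C}, the difference $X_2-X_1$ is a $\kappa$-step.

\begin{theorem}\label{thm:step}
For every $\kappa\in(0,1)$ there is $c\in(0,1)$ such that the following holds in every dimension $d$. Let $D$ be a $\kappa$-step and let $s\ge d/c$. If $A\subseteq\R^d$ is a Borel set with $\gamma_s(A)=\Phi(t)$ and $|t|\le c\sqrt s$, then
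\[
\Pr\Bigl[\gamma_s\bigl(A\cup(A+D)\bigr)\ge\Phi\Bigl(t+\frac c{\sqrt s}\Bigr)\Bigr]\ge c.
\]
\end{theorem}

We start with a statement that involves only Gaussian vectors.

\begin{lemma}\label{lem:second}
Let $s\ge24$ and $\gamma_s(A)=\Phi(t)$ with $|t|\le\sqrt s$. Put $f=\mathbf 1_A$ and $g_u(x)=f(x+u)-f(x-u)$. Let $U,U'\sim\gamma_1$ and $Y\sim\gamma_{s-2}$ be independent, and let $\sigma=\E\int g_U^2\,\mathrm d\gamma_{s-1}$. Then
\[
\sigma\ge\frac{\Phi'(t)}{13\sqrt s}
\qquad\text{and}\qquad
\E\bigl(g_U(Y+U')-g_U(Y-U')\bigr)^2\ge\frac\sigma2.
\]
\end{lemma}

\begin{proof}
Let $W,W'\sim\gamma_s$ be jointly Gaussian with cross-covariance $rsI_d$, where $r\in[0,1]$. The Hermite expansion of $f$ gives $\E f(W)f(W')=\sum_{k\ge0}w_kr^k$ with $w_k\ge0$. Therefore
\[
\mathcal S(r):=\Pr[f(W)\ne f(W')]=2\sum_kw_k(1-r^k)
\]
is non-increasing in $r$. With $\rho=1-2/s$ we have $\sigma=\mathcal S(\rho)$.

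By Borell's theorem (Appendix~\ref{app:tools}), $\sigma$ is at least its value for the half-space $\{x_1\le t\sqrt s\}$. That value is $\Pr[|y-t\sqrt s|<|u|]$ for independent $y\sim\mathcal N(0,s-1)$ and $u\sim\mathcal N(0,1)$. We have $\Pr[|u|>1]\ge0.3$. Since $|t|\le\sqrt s$, we also have $\frac{(|t|\sqrt s+1)^2}{2(s-1)}\le\frac{t^2}2+2$. So the density of $y$ is at least $e^{-2}\Phi'(t)/\sqrt s$ within distance $1$ of $t\sqrt s$. The first claim follows from $0.6\,e^{-2}>1/13$.

For the second claim, write $\rho=\cos\alpha$ and consider $W_j=W\cos j\alpha+W''\sin j\alpha$ for $j=0,1,2$, where $W''$ is an independent copy of $W$. If $f(W_0)\ne f(W_2)$, then $f(W_1)$ differs from one of them. Hence $\mathcal S(2\rho^2-1)\le2\sigma$. As $0\le2\rho^2-1\le\rho^4$, we get $\mathcal S(\rho^4)\le2\sigma$. For $a\in[0,1]$,
\[
4(1-a)-(1-a^4)=(1-a)^2(3+2a+a^2)\le6(1-a)^2.
\]
Taking $a=\rho^k$ and summing against $w_k$ gives
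\[
6\sum_kw_k(1-\rho^k)^2\ge2\sigma-\tfrac12\mathcal S(\rho^4)\ge\sigma.
\]

Each of the four points $Y\pm U\pm U'$ has law $\gamma_s$. Two of them have correlation $\rho$ if they differ in one sign, and $2\rho-1$ if they differ in both. The expectation in the statement thus equals
\[
4\sum_kw_k\bigl(1-2\rho^k+(2\rho-1)^k\bigr).
\]
Since $2\rho-1=\rho^2-(1-\rho)^2$, we have
\[
\rho^{2k}-(2\rho-1)^k\le k\rho^{2k-2}(1-\rho)^2\le(1-\rho)(1-\rho^k).
\]
The expectation is therefore at least $4\bigl(\frac\sigma6-(1-\rho)\frac\sigma2\bigr)=\bigl(\frac23-\frac4s\bigr)\sigma\ge\frac\sigma2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
We take $c\le1/24$ and keep the notation of Lemma~\ref{lem:second}. Write $\varphi=\varphi_{s-1}$, $\psi=\sqrt\varphi$, and $\nabla_vF(x)=F(x+v)-F(x)$. Let $G\sim\gamma_1$. Let $\pi$ be the probability measure on pairs $(u,x)$ with density $g_u(x)^2/\sigma$ with respect to $\gamma_1\otimes\gamma_{s-1}$, and put
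\[
\tau=\frac{2\,(\E_\pi|x|+d)}{s-1}.
\]

\emph{Step 1: the weight varies slowly under $\pi$.}
The density of $\pi$ is at most $1/\sigma$, and $\int e^{|x|^2/(4(s-1))}\,\mathrm d\gamma_{s-1}=2^{d/2}$. Jensen's inequality gives $\E_\pi|x|^2\le4s(d+\ln\frac1\sigma)$. By Lemma~\ref{lem:second}, $\ln\frac1\sigma\le\frac{t^2}2+\ln(13\sqrt{2\pi s})$. Since $d\le cs$, $t^2\le c^2s$ and $s\ge1/c$, a small enough $c=c(\kappa)$ ensures
\[
\tau\le2^{-11}\kappa.
\]
Define
\[
\omega(v)=\E_\pi\Bigl(1-\frac{\varphi(x+v)}{\varphi(x)}\Bigr)_+\le\E_\pi\frac{|\ip{x}{v}|+|v|^2/2}{s-1}.
\]
Both $V=D$ and $V=2G$ are symmetric and have second moment at most $4$ in every direction. In both cases, therefore, $\E\,\omega(V)\le\tau$.

\emph{Step 2: two nearly equal energies.}
Define
\begin{align*}
\mathcal E(v)&=\E_U\int\bigl(\nabla_v(g_U\psi)(x)\bigr)^2\,\mathrm dx,\\
\mathcal W(v)&=\E_U\int\bigl(\nabla_vg_U(x)\bigr)^2\min\{\varphi(x),\varphi(x+v)\}\,\mathrm dx.
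\end{align*}
For any function $g$,
\begin{align*}
\nabla_v(g\psi)(x)={}&\nabla_vg(x)\,\min\{\psi(x),\psi(x+v)\}\\
&+g(x+v)\bigl(\psi(x+v)-\psi(x)\bigr)_+-g(x)\bigl(\psi(x)-\psi(x+v)\bigr)_+.
\end{align*}
The two terms on the last line have disjoint supports, and $(1-\sqrt r)_+^2\le(1-r)_+$ for $r\ge0$. For $g=g_U$, the expected squared $L^2$ norm of that line is thus at most $\sigma(\omega(-v)+\omega(v))$. Using $(a+b)^2\le2a^2+2b^2$ in both directions, we obtain, for $V=D$ and $V=2G$,
\begin{equation}\label{eq:compare}
\E\,\mathcal E(V)\ge\tfrac12\E\,\mathcal W(V)-2\tau\sigma,
\qquad
\E\,\mathcal W(V)\ge\tfrac12\E\,\mathcal E(V)-2\tau\sigma.
\end{equation}

\emph{Step 3: a Gaussian step has large energy.}
Let $Y_\pm=Y\pm U'$. This pair is exchangeable and independent of $U$, with marginals $\gamma_{s-1}$. From Lemma~\ref{lem:second} and $(a-b)^2\le2(a^2+b^2)\mathbf 1_{a\ne b}$ we get
\[
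\E\bigl[g_U(Y_-)^2\,\mathbf 1\{g_U(Y_-+2U')\ne g_U(Y_-)\}\bigr]\ge\sigma/8.
\]
Given $(U,Y_-)=(u,x)$, the law of $U'$ is $\mathcal N\bigl(-\frac x{s-1},\frac{s-2}{s-1}I_d\bigr)$. Its relative entropy with respect to $\gamma_1$ is at most $\frac{|x|^2+d}{2(s-1)^2}$. By Pinsker's inequality, its total variation distance from $\gamma_1$ is at most $\frac{|x|+\sqrt d}{2(s-1)}$, whose $\pi$-average is at most $\tau$. Hence
\[
\E_G\,\pi\{g_u(x+2G)\ne g_u(x)\}\ge\tfrac18-\tau.
\]
The function $g_u$ takes values in $\{0,\pm1\}$. Restricting the integral that defines $\mathcal W$ to the set where $g_U(x)\ne0$ gives
\[
\mathcal W(v)\ge\sigma\bigl(\pi\{g_u(x+v)\ne g_u(x)\}-\omega(v)\bigr).
\]
So $\E\,\mathcal W(2G)\ge(\frac18-2\tau)\sigma$, and \eqref{eq:compare} yields $\E\,\mathcal E(2G)\ge(\frac1{16}-3\tau)\sigma\ge\sigma/32$.

\emph{Step 4: so does the step $D$.}
Applying \eqref{eq:cos} with $k=\lceil1/|\xi|\rceil$ when $0<|\xi|<1$, we find that, for all $\xi$,
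\[
\E(1-\cos\ip{\xi}{D})\ge\frac\kappa4\min\{1,|\xi|^2\}\ge\frac\kappa8\bigl(1-e^{-2|\xi|^2}\bigr)=\frac\kappa8\,\E(1-\cos\ip{\xi}{2G}).
\]
Plancherel's identity, applied to each $g_u\psi$, gives $\E\,\mathcal E(D)\ge\frac\kappa8\E\,\mathcal E(2G)\ge2^{-8}\kappa\sigma$. By \eqref{eq:compare}, $\E\,\mathcal W(D)\ge2^{-10}\kappa\sigma$. Since $\mathcal W(v)\le4\sigma$ for every $v$,
\begin{equation}\label{eq:likely}
\Pr\bigl[\mathcal W(D)\ge2^{-11}\kappa\sigma\bigr]\ge2^{-13}\kappa.
\end{equation}

\emph{Step 5: from energy to measure.}
We have $(\nabla_vg_u(x))^2\le2(\nabla_vf(x+u))^2+2(\nabla_vf(x-u))^2$. Change variables in each term, and use $\E\min\le\min\E$ together with $\E\varphi(x\pm U)=\varphi_s(x)$. This gives
\begin{align*}
\mathcal W(v)&\le4\int(\nabla_vf(x))^2\min\{\varphi_s(x),\varphi_s(x+v)\}\,\mathrm dx\\
&\le4\gamma_s\bigl((A+v)\setminus A\bigr)+4\gamma_s\bigl((A-v)\setminus A\bigr).
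\end{align*}
In the last line, the minimum was bounded by the density at whichever of $x$ and $x+v$ lies outside $A$. By \eqref{eq:likely} and the symmetry of $D$, with probability at least $2^{-14}\kappa$ we have $\gamma_s((A+D)\setminus A)\ge2^{-14}\kappa\sigma$. Finally,
\[
\Phi(t+c/\sqrt s)-\Phi(t)\le\frac c{\sqrt s}\,\Phi'(t)\,e^{c|t|/\sqrt s}\le13e\,c\,\sigma.
\]
It remains to decrease $c$ so that $13e\,c\le2^{-14}\kappa$.
\end{proof}

We can now run Lueker's scheme.

\begin{corollary}\label{cor:fill}
For every $\kappa\in(0,1)$ there are $b\in(0,1)$ and $K\in\mathbb N$ with the following property. Let $s\ge Kd$ be an integer, let $A$ be a Borel set with $\gamma_s(A)\ge e^{-bs}$, and let $D_1,\dots,D_{Ks}$ be independent $\kappa$-steps. With probability at least $1-e^{-s}$,
\[
\gamma_s\bigl(A+\{0,D_1\}+\dots+\{0,D_{Ks}\}\bigr)\ge1-e^{-bs}.
\]
\end{corollary}

\begin{proof}
Take $c$ from Theorem~\ref{thm:step}, $b=c^2/2$ and $K=\lceil8/c\rceil$. Then $\Phi(-c\sqrt s)\le e^{-bs}$. Let $\Phi(t_i)$ be the measure of the set obtained after $i$ steps. The sequence $t_i$ is non-decreasing and $t_0\ge-c\sqrt s$.

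Call step $i$ successful if $t_{i-1}>c\sqrt s$ or $t_i\ge t_{i-1}+c/\sqrt s$. Given the past, this has probability at least $c$. The number of successes therefore dominates a binomial variable with mean at least $8s$. By Chernoff's bound, it is at least $4s$ with probability at least $1-e^{-s}$. In that case $t_{Ks}\ge c\sqrt s$.
\end{proof}

\subsection{Subset sums do not cluster}

For the rest of this section we assume \eqref{M} and \eqref{F}. The fractional solution that attains $H(z)$ depends on the sample, so the next lemma must hold for all $p$ simultaneously.

\begin{lemma}\label{lem:spread}
Fix $\theta\ge0$ and $\eta\in(0,\frac1{10}]$. There are deterministic families $\mathcal F_p\subseteq\{0,1\}^n$, indexed by $p\in[0,1]^n$, such that:
\begin{enumerate}
\item[(i)] every probability distribution on $\{0,1\}^n$ with mean $p$ gives $\mathcal F_p$ mass at least $\eta$;
\item[(ii)] w.h.p., for all $p$ and all $y\in\R^d$,
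\[
\#\{x\in\mathcal F_p:\bX x\in Q(y,\eps_\theta)\}\le\exp\bigl((\Ent(p)-\theta n)_++5\eta n\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T=\lceil2/\eta\rceil$. Given $p$, choose $q_i\in\{\frac1T,\dots,\frac{T-1}T\}$ with $|q_i-p_i|\le\frac1T$. Set
\[
L_q(x)=-\sum_i\bigl(x_i\ln q_i+(1-x_i)\ln(1-q_i)\bigr),\qquad
\mathcal F_p=\bigl\{x:L_q(x)\le\lceil\Ent(p)+2\eta n\rceil\bigr\}.
\]
The function $L_q$ is affine and non-negative on the cube. Bounding relative entropy by the $\chi^2$-divergence gives
\[
L_q(p)\le\Ent(p)+\sum_i\frac{(p_i-q_i)^2}{q_i(1-q_i)}\le\Ent(p)+\eta n.
\]
As $\Ent(p)+2\eta n\le n$, Markov's inequality proves (i).

Since $\sum_xe^{-L_q(x)}=1$, we have $|\mathcal F_p|\le e^{\Ent(p)+2\eta n+1}$. This already proves (ii) if $\theta\le\eta$, so let $\theta>\eta$. There are at most $(2T)^n$ distinct families. Split each of them deterministically into as few \emph{pieces} as possible, each of size at most $\lceil e^{(\theta-\eta)n}\rceil$. There are at most $(4T)^n$ pieces overall, and $\mathcal F_p$ has at most $2\exp((\Ent(p)-\theta n)_++3\eta n+1)$ of them. It is enough to show that, w.h.p., no piece has more than $e^{\eta n}$ elements whose sums lie in one cube of radius $\eps_\theta$.

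Fix $a\in(0,\frac12)$ with $h(a)\le\eta$, and an integer $J>\ln(8T)/\eta$. Call a tuple $(x^0,\dots,x^J)$ \emph{separated} if there are disjoint sets $I_1,\dots,I_J$ of size $\lfloor an/J\rfloor$ such that, on their union, $x^0$ vanishes and $x^j$ is the indicator of $I_j$ for each $j\ge1$. By the Sauer--Shelah lemma, any set of more than $e^{\eta n}$ points of $\{0,1\}^n$ shatters more than $an$ coordinates, and so contains a separated tuple.

Fix a separated tuple and its sets $I_j$, and condition on the columns outside $\bigcup_jI_j$. Then $\bX(x^j-x^0)$ is a constant plus $\sum_{i\in I_j}X_i$, so these $J$ vectors are independent. If all the sums $\bX x^j$ lie in one cube of radius $\eps_\theta$, then these vectors all lie in $Q(0,2\eps_\theta)$. By Lemma~\ref{lem:fourier}(iii), this has probability at most $e^{-J\theta n+o(n)}$. A union bound over the piece, over $x^0$, and over $x^1,\dots,x^J$ in that piece gives
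\[
(4T)^n\cdot2^n\cdot\bigl(2e^{(\theta-\eta)n}\bigr)^J\cdot e^{-J\theta n+o(n)}=(8T)^ne^{-J\eta n+o(n)}=o(1).\qedhere
\]
\end{proof}

\subsection{Covering every target}

\begin{lemma}\label{lem:cover}
Fix $\theta\ge0$ and $\eta\in(0,1)$. W.h.p., $N(z,3\eps_\theta)\ge1$ for every $z$ with $H(z)\ge(\theta+2\eta)n$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_\theta$. Take $\kappa$ from Lemma~\ref{lem:fourier}(i), then $b$ and $K$ from Corollary~\ref{cor:fill}, and $\lambda=\lambda(\eta,\varrho)$ from Lemma~\ref{lem:cont}. Set
\[
\delta=\frac{\min\{\eta,\lambda\}}{2K+2},\qquad s=\lfloor\delta n\rfloor,
\]
and fix an integer $J>\theta/(b\delta)$. Reserve the first $2Ks$ indices, together with $J$ further disjoint blocks of $\lfloor\delta n/J\rfloor$ indices each. The set $P$ of reserved indices has size at most $(2K+1)\delta n$.

Let $T_j$ be the sum of the vectors in the $j$-th block. Put $D_i=X_{2i}-X_{2i-1}$ for $i\le Ks$, and $V=\sum_{i\le Ks}X_{2i-1}$. Define
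\begin{align*}
A&=\bigcup\bigl\{Q(\bX x,\eps):x\in\{0,1\}^n,\ x|_P=0\bigr\},\\
A'&=A+\{0,D_1\}+\dots+\{0,D_{Ks}\},\\
\mathcal Y&=\bigl\{\bX p:p\in[0,1]^n,\ p|_P=0,\ \Ent(p)\ge\theta n\bigr\}.
\end{align*}
Adding $D_i$ to $V$ exchanges $X_{2i-1}$ for $X_{2i}$. Thus every point of $A'+V+T_j$ is within $\ell_\infty$-distance $\eps$ of a subset sum.

\emph{Step 1: w.h.p., $|y|\le2n$ and $\gamma_s(A-y)\ge e^{-bs}$ for all $y\in\mathcal Y$.}
The bound on $|y|$ follows from Lemma~\ref{lem:sample}(ii). For the other bound, fix a sample satisfying Lemma~\ref{lem:sample}(i), and Lemma~\ref{lem:spread}(ii) with parameter $\eta_1=b\delta/10$. Let $y=\bX p$ with $p$ as in the definition of $\mathcal Y$, and let $\nu$ be the product measure on $\{0,1\}^n$ with mean $p$. It is supported on vectors that vanish on $P$.

Under $\nu$, the mean of $|\bX x-y|^2$ is at most $\sum_i|X_i|^2=o(n^2)$. Also, $-\ln\nu(x)$ has mean $\Ent(p)$ and variance $O(n)$, uniformly in $p$. So for some $R=o(n)$ independent of $p$, the set
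\[
\mathcal G=\bigl\{x\in\mathcal F_p:\ |\bX x-y|\le R,\ \ 0<\nu(x)\le e^{-\Ent(p)+\eta_1n}\bigr\}
\]
has $\nu(\mathcal G)\ge\eta_1/2$. Hence $|\mathcal G|\ge\frac{\eta_1}2e^{\Ent(p)-\eta_1n}$.

No point belongs to more than $e^{\Ent(p)-\theta n+5\eta_1n}$ of the cubes $Q(\bX x,\eps)$ with $x\in\mathcal G$. By \eqref{eq:scales}, their union has volume at least $d^{d/2}e^{-6\eta_1n-o(n)}$. This union lies in $A$, within distance $R+d=o(n)$ of $y$. Using \eqref{eq:scales} again,
\[
\gamma_s(A-y)\ge e^{-6\eta_1n-o(n)}\ge e^{-bs}.
\]

\emph{Step 2: w.h.p., $\vol(\mathcal Y\setminus A')\le d^{d/2}e^{-bs+o(n)}$.}
The event in Step 1 depends only on the columns outside $P$. Condition on these columns and suppose that it holds. Cover $\mathcal Y$ by at most $(1+4n/d)^d=e^{o(n)}$ Euclidean balls of radius $d$ with centres in $\mathcal Y$. Apply Corollary~\ref{cor:fill} to $A-y$ for each centre $y$. With probability at least $1-e^{-s+o(n)}$, every centre satisfies $\gamma_s(A'-y)\ge1-e^{-bs}$. By \eqref{eq:scales}, the part of each ball outside $A'$ then has volume at most $d^{d/2}e^{-bs+o(n)}$. Summing over the balls proves the claim.

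\emph{Step 3: shifting out of the holes.}
Condition also on $X_1,\dots,X_{2Ks}$, and suppose that the bound in Step 2 holds. Let
\[
\mathcal H=\{y:Q(y,\eps)\subseteq\mathcal Y\setminus A'\}.
\]
Take a maximal family of disjoint cubes of radius $\eps$ centred in $\mathcal H$. By Step 2 and \eqref{eq:scales}, it has at most $e^{\theta n-bs+o(n)}$ members. The concentric cubes of radius $2\eps$ cover $\mathcal H$. Lemma~\ref{lem:fourier}(iii) now gives, for each fixed $w$ and $j$,
\[
\Pr[w-V-T_j\in\mathcal H]\le e^{-bs+o(n)}.
\]
These $J$ events are independent. The grid $\Gamma=\{w\in2\eps\mathbb Z^d:|w|\le3n\}$ has at most $e^{\theta n+o(n)}$ points, by comparison of volumes. Since $Jb\delta>\theta$, w.h.p.\ every $w\in\Gamma$ has some $j$ with $w-V-T_j\notin\mathcal H$.

\emph{Step 4: conclusion.}
Suppose that the conclusions of Step 3, Lemma~\ref{lem:cont}, and Lemma~\ref{lem:sample}(ii) for $P$ and for $[n]$ all hold. Let $z=\bX p$ with $\Ent(p)\ge(\theta+2\eta)n$. Choose $w\in\Gamma\cap Q(z,\eps)$, and then $j$ such that $y=w-V-T_j\notin\mathcal H$.

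Let $\tilde p$ be $p$ with its coordinates in $P$ set to zero. Then $\Ent(\tilde p)\ge(\theta+\eta)n$. The vector $z-V-T_j-\bX\tilde p$ is a combination of the reserved columns with coefficients in $[-1,1]$. So every point of $Q(y,\eps)$ is within distance $|P|+2d+o(n)\le\lambda n$ of $\bX\tilde p$. Lemma~\ref{lem:cont} shows that $Q(y,\eps)\subseteq\mathcal Y$.

As $y\notin\mathcal H$, this cube meets $A'$. Therefore $w$ is within $\ell_\infty$-distance $2\eps$ of a subset sum, and $z$ is within $3\eps$ of it.
\end{proof}

\subsection{Counting the solutions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta'=\eta/10$, and let $\Theta$ be the finite set of multiples of $\eta'$ in $[0,1]$. W.h.p., Lemmas~\ref{lem:cont}, \ref{lem:spread} and~\ref{lem:cover} hold with parameter $\eta'$ for all $\theta\in\Theta$. Points of $Q(z,2\sqrt d)$ are within distance $2d=o(n)$ of $z$, so
\begin{equation}\label{eq:flat}
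|H(y)_+-H(z)_+|\le\eta'n\qquad\text{for all }y\in Q(z,2\sqrt d).
\end{equation}

(a) Choose $\theta\in\Theta$ with $H(z)-4\eta'n<\theta n\le H(z)-3\eta'n$. Then $\eps/\eps_\theta\ge e^{6\eta'n/d}\ge6$ for large $n/d$. By \eqref{eq:flat} and Lemma~\ref{lem:cover}, the cube $Q(z,\eps/2)$ is covered by cubes of radius $3\eps_\theta$ centred at subset sums. Those that meet it have their centres in $Q(z,\eps)$. Comparing volumes,
\[
N(z,\eps)\ge\Bigl(\frac\eps{6\eps_\theta}\Bigr)^d=6^{-d}e^{\theta n-\Lambda(\eps)}\ge e^{H(z)-\Lambda(\eps)-\eta n}.
\]

(b) Let $\theta$ be the largest element of $\Theta$ with $\theta n\le\Lambda(\eps)$. Then $\eps\le\eps_\theta$. Since $H\le n\ln2$, we also have $(H(z)-\theta n)_+\le(H(z)-\Lambda(\eps))_++\eta'n$.

Suppose that $N(z,\eps)\ge1$, and let $p$ be the average of the vectors $x$ that it counts. Then $\bX p\in Q(z,\eps)$, so $\Ent(p)\le H(z)_++\eta'n$ by \eqref{eq:flat}. At least a fraction $\eta'$ of these vectors lies in $\mathcal F_p$, by Lemma~\ref{lem:spread}(i). Part (ii) of that lemma gives
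\[
\eta'N(z,\eps)\le\exp\bigl((H(z)-\Lambda(\eps))_++7\eta'n\bigr),
\]
which implies (b) for large $n$.

(c) Only the $x$ with $\bX x\in Q(z,2\sqrt d)$ can approximate a point of $Q(z,\sqrt d)$. Suppose that there are some, and let $p$ be their average. By subadditivity of entropy and \eqref{eq:flat}, their number is at most $e^{\Ent(p)}\le e^{H(z)_++\eta'n}$. Each of them approximates at most a fraction $e^{-\Lambda(\eps)}$ of $Q(z,\sqrt d)$. The total fraction is at most $e^{-\eta n+\eta'n}\le e^{-\eta n/2}$.
\end{proof}

\begin{corollary}\label{cor:centre}
Let $\mu$ be centred and satisfy \eqref{M} and \eqref{F}. Fix $\eta>0$ and let $\sqrt d/\eps\to\infty$. If $n\ge(1+\eta)\,d\log_2(\sqrt d/\eps)$, then w.h.p.\ $N(z,\eps)\ge1$ for all $z\in Q(0,\sqrt d)$. No collection of fewer than $d\log_2(\sqrt d/\eps)$ vectors has this property.
\end{corollary}

\begin{proof}
The hypotheses give $n/d\to\infty$ and $\Lambda(\eps)\le n\ln2/(1+\eta)$. The point $z_0=\frac12\sum_iX_i$ has $H(z_0)=n\ln2$ and $\E|z_0|^2\le nd$. By Lemma~\ref{lem:cont}, w.h.p.\ $H\ge n\ln2-o(n)$ on $Q(0,\sqrt d)$, so Theorem~\ref{thm:main}(a) applies. Conversely, covering this cube requires $2^n\eps^d\ge d^{d/2}$.
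\end{proof}

\section{Applications}\label{sec:app}

\subsection{The shape of a nondeterministic random walk}

The nondeterministic walk is the sequence of sets $\Sigma_0=\{0\}$ and $\Sigma_n=\Sigma_{n-1}\cup(\Sigma_{n-1}+X_n)$. With $\ell(t)=\ln(1+e^t)$, define the deterministic concave function $h_\mu$ and its level sets by
\[
h_\mu(y)=\inf_{\xi\in\R^d}\bigl\{\E\,\ell(\ip{\xi}{X_1})-\ip{\xi}{y}\bigr\},
\qquad
\mathcal K_\theta=\{y:h_\mu(y)\ge\theta\}.
\]

\begin{theorem}[Shape theorem]\label{thm:shape}
Assume \eqref{M} and \eqref{F}, and let $n/d\to\infty$. Then
\[
\sup_{y\in\R^d}\Bigl|\frac1nH(ny)_+-h_\mu(y)_+\Bigr|\to0\quad\text{in probability}.
\]
Consequently, for fixed $0<\eta<\theta$, w.h.p.\ the set $\Sigma_n+Q(0,\eps_\theta)$ contains all of $n\mathcal K_{\theta+\eta}$, and it fills at most a fraction $e^{-\eta n/4}$ of every cube of radius $\sqrt d$ centred outside $n\mathcal K_{\theta-\eta}$.
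\end{theorem}

\begin{proof}
Let $\Psi(\xi)=\frac1n\sum_i\ell(\ip{\xi}{X_i})$ and $\tilde H(y)=\frac1nH(ny)$. The function $\tilde H$ is concave and upper semicontinuous, and $\ell(t)=\max_{a\in[0,1]}\{h(a)+at\}$. Convex duality therefore gives $\tilde H(y)=\inf_\xi\{\Psi(\xi)-\ip{\xi}{y}\}$.

Write $\ell(t)=t_++\ln(1+e^{-|t|})$. The first term is $1$-Lipschitz and positively homogeneous. The second is a mixture of indicators of symmetric intervals, with total weight $\ln2$. By Lemma~\ref{lem:sample}(ii) and (iii), there is $\zeta=o(1)$ such that, w.h.p.,
\[
|\Psi(\xi)-\E\,\ell(\ip{\xi}{X_1})|\le\zeta(1+|\xi|)\qquad\text{for all }\xi.
\]
Since $\zeta|\xi|=\max_{|v|\le\zeta}\ip{\xi}{v}$, this implies
\[
\inf_{|v|\le\zeta}\tilde H(y+v)-\zeta\le h_\mu(y)\le\sup_{|v|\le\zeta}\tilde H(y+v)+\zeta.
\]
The left inequality exchanges two infima. The right one uses the minimax theorem, which applies because the objective is convex in $\xi$ and linear in $v$, and $v$ ranges over a compact ball. Taking positive parts and applying Lemma~\ref{lem:cont} proves the convergence. The remaining claims are parts (a) and (c) of Theorem~\ref{thm:main} with $\eta/2$ in place of $\eta$. (If $\eta\ge2$, then $\mathcal K_{\theta+\eta}$ is empty and the last claim follows from $|\Sigma_n|\le2^n$.)
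\end{proof}

For standard normal steps and $0\le\theta\le\ln2$, the set $\mathcal K_\theta$ is the Euclidean ball about the origin of radius
\[
\inf_{a>0}\frac{\E\ln(1+e^{ag})-\theta}{a},\qquad g\sim\mathcal N(0,1).
\]
This radius does not depend on $d$. It decreases from $1/\sqrt{2\pi}$ at $\theta=0$ to $0$ at $\theta=\ln2$.

\subsection{Cram\'er's condition and Neural Net Evolution}

\begin{proof}[Proof of Theorem~\ref{thm:cramer}]
Take $b$ and $K$ from Corollary~\ref{cor:fill}. Let $s=\lfloor n/(4K)\rfloor$ and $A=Q(0,\eps/2)$. Then $\gamma_s(A)\ge(\eps/(3\sqrt s))^d$, and
\[
d\ln\frac{3\sqrt s}\eps=\frac d2\ln\frac{9s}d+d\ln\frac{\sqrt d}\eps.
\]
For large $C$ this is at most $bs$, and moreover $s\ge Kd$ and $bs\ge2$.

Apply Corollary~\ref{cor:fill} to $A$ twice, with the two halves of the sequence $D_i=X_{2i}-X_{2i-1}$, $i\le2Ks$. With probability at least $1-2e^{-s}$, both resulting sets $A'$ and $A''$ have $\gamma_s$-measure at least $1-e^{-bs}>\frac12$. The Cauchy--Schwarz inequality gives $\gamma_s(B+y)\le\gamma_s(B)^{1/2}e^{|y|^2/(2s)}$ for every Borel set $B$. So if $|y|\le\sqrt b\,s/2$, the complement of $y-A''$ has measure at most $e^{-3bs/8}<\frac12$. Hence $y-A''$ meets $A'$, that is, $y\in A'+A''$.

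With $V=\sum_{i\le2Ks}X_{2i-1}$, this shows that $N(y+V,\eps)\ge1$ for all $|y|\le\sqrt b\,s/2$. As $\mu$ is centred, $\E|V|^2\le nd$. Thus $|V|\le\sqrt b\,s/4$ except with probability $16nd/(bs^2)$. All $z$ with $|z|\le\sqrt b\,s/4$ are then approximated, which proves the first claim for large $C$. If $\mu$ is symmetric, use $D_i=X_i$ and $V=0$ instead.
\end{proof}

In the Neural Net Evolution model \cite{NNE}, as described in \cite{Bec}, each of $n$ genes carries a random vector with one entry for each of the $m$ weights of a network. A genotype is a subset of the genes, and its weights are the corresponding subset sum. In the original model the entries are independent, uniform on $[-1,1]$ with probability $\beta$, and zero otherwise. Becchetti et al.\ proved universality for a Gaussian variant, with a number of genes that is cubic in $m$ up to logarithms.

\begin{corollary}
For every $\beta\in(0,1]$ there is $C_\beta$ such that the following holds in the original model. If $\eps\in(0,\frac12]$ and $n\ge C_\beta\,m\log_2\frac m\eps$, then, with probability at least $1-e^{-n/C_\beta}$, every weight vector in $[-1,1]^m$ is matched by some genotype up to error $\eps$ in each weight.
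\end{corollary}

\begin{proof}
The law of a gene is symmetric and satisfies \eqref{M}. Since $|\frac{\sin t}t|\le1-\frac17\min\{1,t^2\}$, we have
\[
|\hat\mu(\xi)|\le\exp\Bigl(-\frac\beta7\sum_j\min\{1,\xi_j^2\}\Bigr)\le e^{-\beta/7}\qquad\text{for }|\xi|\ge1.
\]
Theorem~\ref{thm:cramer} applies with $d=m$.
\end{proof}

\section{Tightness of analysis}\label{sec:tight}

The increment in Theorem~\ref{thm:step} has the right order. For the half-space $A=\{x_1\le t\sqrt s\}$, the parameter $t$ increases by exactly $\ip{e_1}{D}_+/\sqrt s$. Some Fourier condition is needed as well, since an integer-valued step does not enlarge a $\mathbb Z^d$-periodic set.

The order $d\log(d/\eps)$ is necessary for the ball in Theorem~\ref{thm:cramer}. That ball contains $Q(0,\sqrt d)$, so the volume bound in Corollary~\ref{cor:centre} applies.

Condition \eqref{C} does not suffice for the sharp constant. The law $\frac12\delta_0+\frac12\gamma_1$ satisfies \eqref{M} and \eqref{C}, but w.h.p.\ it produces only $2^{n/2+o(n)}$ distinct sums. The conclusion of Corollary~\ref{cor:centre} fails for it when $\eta<1$.

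Finally, Theorem~\ref{thm:main} has an additive error $\eta n$ in the exponent. It gives no covering guarantee in the boundary layer where $H(z)=o(n)$, and it does not describe the window $H(z)=\Lambda(\eps)+o(n)$. Our proofs establish existence only, and give no efficient way to find the subsets.

\begin{thebibliography}{99}
\small

\bibitem{AV} Z. Artstein and R. A. Vitale. A strong law of large numbers for random compact sets. \emph{Ann. Probab.} 3, 1975.

\bibitem{BH} A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.} 45, 2010.

\bibitem{Bec} L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, and L. Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

\bibitem{Bor} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.

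\bibitem{BCP} C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures Algorithms} 19, 2001.

\bibitem{BDHT} S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346, 2020.

\bibitem{BDM} S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863, version of April 2023.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CHMZ} L. Chen, T. Hu, Y. Mao, and G. Zhang. Dense subset sum in multi-dimension. arXiv:2607.10343, 2026.

\bibitem{Rev} A. da Cunha, F. d'Amore, F. Giroire, H. Lesfari, E. Natale, and L. Viennot. Revisiting the random subset sum problem. \emph{ESA}, 2023.

\bibitem{Str} A. da Cunha, F. d'Amore, and E. Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. \emph{NeurIPS}, 2023.

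\bibitem{DF} M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. \emph{Math. Oper. Res.} 14, 1989.

\bibitem{FS} C. Franks and M. Saks. On the discrepancy of random matrices with many columns. arXiv:1807.04318, 2018.

\bibitem{NNE} S. Gorantla, A. Louis, C. H. Papadimitriou, S. Vempala, and N. Yadati. Biologically plausible neural networks via evolutionary dynamics and dopaminergic plasticity. \emph{NeurIPS workshop}, 2019.

\bibitem{GHK} V. Guruswami, J. H{\aa}stad, and S. Kopparty. On the list-decodability of random linear codes. \emph{IEEE Trans. Inform. Theory} 57, 2011.

\bibitem{HR} R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. \emph{SODA}, 2019.

\bibitem{KKLO} N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. \emph{J. Appl. Probab.} 23, 1986.

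\bibitem{KO} G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. \emph{CCC}, 2012.

\bibitem{Lue} G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures Algorithms} 12, 1998.

\bibitem{PLW} \'E. de Panafieu, M. L. Lamali, and M. Wallner. Combinatorics of nondeterministic walks of the Dyck and Motzkin type. \emph{ANALCO}, 2019.

\bibitem{STN} T. Sasamoto, T. Toyoizumi, and H. Nishimori. Statistical mechanics of an NP-complete problem: subset sum. \emph{J. Phys. A} 34, 2001.

\bibitem{TMR} P. Turner, R. Meka, and P. Rigollet. Balancing Gaussian vectors in high dimension. \emph{COLT}, 2020. arXiv:1910.13972.

\bibitem{ZP} V. V. Zyablov and M. S. Pinsker. List concatenated decoding. \emph{Problemy Peredachi Informatsii} 17, 1981.

\end{thebibliography}

\appendix

\section{Tools}\label{app:tools}

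\paragraph{Borell's theorem \cite{Bor}.}
Let $W,W'\sim\gamma_s$ be jointly Gaussian with cross-covariance $rsI_d$, where $0\le r\le1$. Among Borel sets $A$ of a given $\gamma_s$-measure, half-spaces minimise $\Pr[\mathbf 1_A(W)\ne\mathbf 1_A(W')]$.

\paragraph{The Sauer--Shelah lemma.}
A subset of $\{0,1\}^n$ with more than $\sum_{j\le k}\binom nj$ elements shatters some set of $k+1$ coordinates, that is, it realises every pattern on them. For $a\le\frac12$ we have $\sum_{j\le an}\binom nj\le e^{nh(a)}$.

\paragraph{Uniform laws of large numbers \cite[Chapters 11 and 13]{BLM}.}
Let $\chi$ be $1$-Lipschitz with $\chi(0)=0$, and let $\epsilon_i$ be independent uniform signs. Symmetrisation and contraction give
\[
\E\sup_{|u|=1}\Bigl|\sum_{i\in P}\bigl(\chi(\ip{u}{X_i})-\E\chi(\ip{u}{X_i})\bigr)\Bigr|\le4\,\E\Bigl|\sum_{i\in P}\epsilon_iX_i\Bigr|.
\]
Over a class of sets of VC dimension $k$, the expected largest difference between the empirical measure of $n$ samples and the true measure is $O(\sqrt{k/n})$.

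\paragraph{Esseen's inequality.}
For every random vector $S\in\R^d$, every $y\in\R^d$ and every $r>0$,
\begin{equation}\label{eq:esseen}
\Pr[S\in Q(y,r)]\le(2r)^d\int_{Q(0,1/r)}\bigl|\E e^{i\ip{\xi}{S}}\bigr|\,\mathrm d\xi.
\end{equation}
Indeed, $k(t)=\int_{-1}^1(1-|a|)e^{iat}\,\mathrm da=\bigl(\frac{\sin(t/2)}{t/2}\bigr)^2$ is non-negative, and it is at least $\frac12$ on $[-1,1]$. The probability is thus at most $2^d\,\E\prod_jk((S_j-y_j)/r)$, and Fubini's theorem gives \eqref{eq:esseen}.

\section{Proofs omitted}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fourier}}

(i) Choose $k\in\mathbb N$ with $\varrho(k)^2\le\frac12$. Apply \eqref{eq:cos} to $\ip{\xi}{X_2-X_1}$ and take expectations. For $|\xi|\ge1$ this gives $1-|\hat\mu(\xi)|^2\ge\frac1{2k^2}$, so $\kappa=\frac1{4k^2}$ works.

(ii) By \eqref{eq:esseen} in dimension one, the probability is at most $4r\int_0^{1/r}\varrho(t)\,\mathrm dt$, which tends to $0$ with $r$.

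(iii) Fix $T>0$ with $\varrho(T)^\alpha\le e^{-\theta}$. Apply \eqref{eq:esseen} with $r=2\eps_\theta$. Bound the integrand by $1$ where $|\xi|\le T$, and by $\varrho(T)^{\alpha n}$ elsewhere. The probability is at most
\[
\Bigl(\frac{20\,T\eps_\theta}{\sqrt d}\Bigr)^d+4^d\varrho(T)^{\alpha n}\le\bigl((20T)^d+4^d\bigr)e^{-\theta n}=e^{-\theta n+o(n)}.
\]

\subsection{Proof of Lemma~\ref{lem:sample}}

By \eqref{M}, $\E\sum_i|X_i|^2\le nd=o(n^2)$. By Appendix~\ref{app:tools}, the supremum in (ii) has expectation at most $4\sqrt{nd}=o(n)$. Slabs are intersections of two half-spaces, so they form a class of VC dimension $O(d)$. The largest error in (iii) therefore has expectation $O(\sqrt{nd})$. Markov's inequality gives all three statements.

For the last sentence of (ii), take $\chi(t)=|t|$. We have $\E|\ip{u}{X_1}|\le1$ for unit $u$, and $|\sum_{i\in P}q_iX_i|\le\sup_{|u|=1}\sum_{i\in P}|\ip{u}{X_i}|$.

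\subsection{The examples}\label{app:examples}

Condition \eqref{M} is immediate in each case, so we check \eqref{F}.

\emph{Isotropic log-concave laws.} Each one-dimensional marginal has a log-concave density of variance $1$. Such a density is unimodal and bounded by $1$, so its total variation is at most $2$. Integration by parts gives $|\hat\mu(\xi)|\le2/|\xi|$.

\emph{Independent coordinates.} Let $\nu$ be their common law. Since it has a density, $\hat\nu(t)\to0$ as $|t|\to\infty$. By Lemma~\ref{lem:fourier}(i) and \eqref{eq:cos}, $|\hat\nu(t)|\le e^{-a\min\{1,t^2\}}$ for some $a>0$. Let $T\ge1$ and $|\xi|\ge T^2$. Either some $|\xi_j|\ge T$, or $\sum_j\min\{1,\xi_j^2\}\ge|\xi|^2/T^2\ge T^2$. Thus
\[
|\hat\mu(\xi)|\le\max\Bigl\{\sup_{|t|\ge T}|\hat\nu(t)|,\ e^{-aT^2}\Bigr\},
\]
which tends to zero as $T\to\infty$, independently of $d$.

\emph{Rank-one matrices.} Let $X_1=GG'^{\top}$ for independent standard normal vectors $G\in\R^k$ and $G'\in\R^l$. This law lives on a variety of dimension $k+l-1$ in a space of dimension $d=kl$. For a $k\times l$ matrix $\Xi$ with Frobenius norm $|\Xi|$,
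\[
\hat\mu(\Xi)=\E e^{-|\Xi^\top G|^2/2}=\det(I_k+\Xi\Xi^\top)^{-1/2}\le(1+|\Xi|^2)^{-1/2}.
\]

\end{document}
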